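# The Strictly Band-Limited Poisson Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Poisson wiretap channel whose input is a nonnegative waveform with spectrum inside $[-W,W]$. No pulse shape is prescribed, and the channel need not be degraded. For all gains and dark currents, under a peak-intensity constraint, an average-intensity constraint or both, we show that the secrecy capacity lies between $\Gamma-5W$ and $\Gamma+12W$ nats per second, where $\Gamma$ is an explicit one-variable maximum. Removing the eavesdropper gives the capacity of the band-limited Poisson channel to the same accuracy. We also show that the secrecy capacity never exceeds $2W\log^+\kappa$, where $\kappa$ is the largest ratio of the two receivers' Fisher informations. Without dark current, this determines the high-intensity secrecy capacity to within a factor of two. For a degraded channel with positive gains, positive dark currents and a finite peak, the secrecy capacity divided by $W$ tends to exactly $\log\kappa$ as $W\to0$. The converses rest on two inequalities for Poisson processes whose intensity lies in a known $d$-dimensional space. The intensity can be estimated with $\chi^2$ risk at most $d$, and the mutual information exceeds a Gaussian-type expression by at most $2.58$ nats per dimension.

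## I. Introduction

We begin with the motivation and the earlier work, and then describe the results.

### A. Background

In an optical link with intensity modulation and direct detection, a receiver counts photons whose arrival rate follows the transmitted waveform. If that waveform may vary arbitrarily fast, the capacity and the degraded secrecy capacity have closed forms. A real transmitter has finite bandwidth. This is usually modeled by holding the intensity constant over slots of $\Delta$ seconds, which gives a discrete-time channel.

Rectangular pulses are not band-limited, however, and a converse for them says nothing about other waveforms. For Gaussian noise, the sampling theorem reduces a band-limited channel to a discrete-time one. Photon counting admits no such reduction. The noise depends on the signal, so expansion coefficients have correlated errors and do not form a sufficient statistic. Moreover, a band-limited intensity can be very large on average and still have narrow dips in which almost no photons arrive.

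### B. Summary of Prior Work

The wiretap channel is due to Wyner [2]. With unlimited bandwidth, Laourine and Wagner [3] found the secrecy capacity of the degraded Poisson channel, and Shende and Wagner [4] extended the result to more capable channels.

Soltani and Rezki [1] introduced a bandwidth constraint through rectangular pulses. For the resulting degraded discrete-time Poisson wiretap channel (DT-PWC), they studied the optimal inputs and the low-intensity behavior. They also showed that, with positive dark currents, the secrecy capacity stays bounded as the intensity grows.

Without secrecy, the discrete-time channel was studied by Shamai [5] and by Lapidoth and Moser [6]. Shamai and Lapidoth [7] bounded the capacity under spectral constraints, including strict band limitation. We know of no bounds for the strictly band-limited channel whose gap per hertz is uniform in the channel parameters, and of no earlier treatment of its secrecy capacity.

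The closest statistical results concern Kullback–Leibler estimation. Compton *et al.* [8] recently obtained the rate $O(d/n)$ for mixtures of $d$ arbitrary densities. Sharp constants are known for the multinomial model [9], [10].

### C. Contributions

Table I lists the results on the secrecy capacity $C_S$. The quantities $\Gamma$ and $\kappa$ are defined in (3) and (4).

**Table I. Secrecy capacity with bandwidth $W$.**

| Assumptions | Result |
|---|---|
| Any gains, dark currents and intensity constraints | $\Gamma-5W\le C_S\le\Gamma+12W$ |
| Eavesdropper's gain positive | $C_S\le 2W\log^+\kappa$ |
| No dark current, $\alpha_B>\alpha_E>0$, intensity $\to\infty$ | $C_S$ asymptotically between $W\log\frac{\alpha_B}{\alpha_E}$ and twice that value |
| Degraded, positive gains and dark currents, finite peak, $W\to0$ | $C_S/W\to\log\frac{\alpha_B^2\lambda_E}{\alpha_E^2\lambda_B}$ |

The starting point is the duality bound in [1, App. H], which uses a negative binomial auxiliary law. That law is the Bayes prediction under a flat prior on the half-line. We put a flat prior on the whole cone of nonnegative waveforms instead. Because the cone is closed under addition, the resulting estimator has risk at most the dimension, whatever the shape of the cone (Theorem 4). Hartigan [11] observed a related benefit of flat priors on convex sets for Gaussian observations.

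This estimate alone gives twice the correct coefficient of the logarithm. To recover the correct coefficient, we use a second prior built from the equilibrium measure of a convex body (Theorem 5). Its total mass is known for every body, which controls the waveforms with deep dips.

### D. Paper Organization

Section II defines the channel. Section III states the results and Section IV proves them. Section V evaluates the bounds in three examples, and Section VI concludes. Two reductions to periodic waveforms are proved in the appendices.

## II. The Band-Limited Poisson Wiretap Channel

### A. Channel Model

Logarithms are natural, and $\log^+=\max\{\log,0\}$. Fix a bandwidth $W>0$, gains $\alpha_B>0$ and $\alpha_E\ge0$, and dark currents $\lambda_B,\lambda_E\ge0$. The peak and average constraints $\mathcal A,\mathcal E\in(0,\infty]$ are not both infinite, and we put $P=\min\{\mathcal A,\mathcal E\}$.

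A waveform for blocklength $T$ is a continuous integrable function $x$ on $\mathbb R$ whose Fourier transform $\hat x$ satisfies

$$
\hat x(f)=0\ \text{ for }|f|>W,\qquad 0\le x(t)\le\mathcal A,\qquad \int_{\mathbb R}x(t)\,dt\le\mathcal ET. \tag{1}
$$

The legitimate receiver observes a Poisson process $Y$ of intensity $\alpha_Bx+\lambda_B$ on $[0,T]$. A band-limited waveform cannot be confined to $[0,T]$, so the eavesdropper observes a Poisson process $Z$ of intensity $\alpha_Ex+\lambda_E$ on all of $\mathbb R$. Only the marginal laws matter, and we take $Y$ and $Z$ independent given $x$.

As in [1], the channel is called *degraded* if $\alpha_B\ge\alpha_E$ and $\lambda_B/\alpha_B\le\lambda_E/\alpha_E$. We do not assume this unless stated.

### B. The Secrecy Capacity

A code maps a uniform message $M$, taking $\lceil e^{RT}\rceil$ values, to a random waveform satisfying (1). The rate $R$ is achievable if some sequence of codes with $T\to\infty$ has vanishing error probability and $I(M;Z)/T\to0$. The supremum of achievable rates is $C_S$.

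For $i\in\{B,E\}$ and $p>0$, define the Fisher information per second and the signal-to-noise ratio

$$
J_i(p)=\frac{\alpha_i^2}{\alpha_ip+\lambda_i},\qquad \mathsf{SNR}_i(p)=\frac{p^2J_i(p)}{2W}. \tag{2}
$$

Set $\mathsf{SNR}_i(0)=0$, and $J_E=0$ if $\alpha_E=0$. Let

$$
\Lambda=\max_{0\le p\le P}\frac{1+\mathsf{SNR}_B(p)}{1+\mathsf{SNR}_E(p)},\qquad \Gamma=W\log\Lambda. \tag{3}
$$

For $\alpha_E>0$, let

$$
\kappa=\sup_{0<p<\mathcal A}\frac{J_B(p)}{J_E(p)}=\frac{\alpha_B}{\alpha_E}\sup_{0<p<\mathcal A}\frac{p+\lambda_E/\alpha_E}{p+\lambda_B/\alpha_B}. \tag{4}
$$

If $0<\lambda_B/\alpha_B\le\lambda_E/\alpha_E$, then $\kappa=\alpha_B^2\lambda_E/(\alpha_E^2\lambda_B)$. If $\lambda_B/\alpha_B\ge\lambda_E/\alpha_E$, then $\kappa\le\alpha_B/\alpha_E$.

## III. Main Results

### A. The Secrecy Capacity at All Intensities

**Theorem 1.** *For all $W,\mathcal A,\mathcal E,\alpha_B,\alpha_E,\lambda_B,\lambda_E$ as in Section II,*

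$$
\Gamma-5W\le C_S\le\Gamma+12W.
$$

*Proof.* See Section IV-B. ∎

Thus, up to a fixed number of nats per hertz, the channel behaves like a Gaussian wiretap channel whose noise levels are frozen at the best operating intensity $p$. Peak and average constraints of equal value have the same effect to this accuracy.

For the converse, we condition on the eavesdropper's observation and on a coarse quantization of the input. Theorem 4 bounds the uncertainty that remains, and Theorem 5 bounds what the legitimate receiver can learn about it. Achievability uses nonnegative band-limited pulses whose amplitude range is reduced until the eavesdropper's signal-to-noise ratio is below one.

Taking $\alpha_E=0$ removes the secrecy requirement.

**Corollary 1.** *The capacity $C$ of the strictly band-limited Poisson channel with gain $\alpha$ and dark current $\lambda$ satisfies*

$$
-5W\le C-W\log\Big(1+\frac{\alpha^2P^2}{2W(\alpha P+\lambda)}\Big)\le12W .
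$$

*In particular, $C=W\log P+O(1)$ as $P\to\infty$.*

### B. Asymptotic Behavior of the Secrecy Capacity

#### 1) High-Intensity Results

An additive gap is uninformative when the two receivers are of similar quality. The next theorem covers that case.

**Theorem 2.** *Let $\alpha_E>0$. For all $\mathcal A$ and $\mathcal E$,*

$$
C_S\le W\log^+\kappa+\min\{W\log^+\kappa,\ 6.6\,W\}. \tag{5}
$$

*Moreover,*

$$
\liminf_{P\to\infty}C_S\ge W\log^+\frac{\alpha_B}{\alpha_E}. \tag{6}
$$

*Proof.* See Section IV-C. ∎

When $\lambda_B/\alpha_B\ge\lambda_E/\alpha_E$, and in particular without dark current, these bounds determine the high-intensity secrecy capacity to within a factor of two.

#### 2) Narrowband Results

**Theorem 3.** *Let the gains and dark currents be positive and let $\mathcal A<\infty$. Suppose that $\lambda_B/\alpha_B\le\lambda_E/\alpha_E$ or that $\mathcal E\ge\mathcal A$. Then*

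$$
\lim_{W\to0}\frac{C_S}{W}=\log^+\kappa .
$$

*Proof.* See Section IV-D. ∎

By rescaling time, the theorem also says that $C_S\to W\log^+\kappa$ when $W$ is fixed and $\mathcal A,\mathcal E,\lambda_B,\lambda_E$ grow in proportion.

### C. Two Inequalities for Linear Poisson Models

Let $\mu$ be a $\sigma$-finite measure. Let $\mathcal K\subset L^1(\mu)$ be a closed convex cone of nonnegative functions whose linear span $V$ has finite dimension $d\ge1$. Write $\Pi_x$ for the law of the Poisson process with intensity $x\,d\mu$.

**Theorem 4.** *There is an estimator $\delta_Y\in\mathcal K$ such that, for every $x\in\mathcal K$ and $Y\sim\Pi_x$,*

$$
\mathbb E\int\frac{(x-\delta_Y)^2}{\delta_Y}\,d\mu\le d .
$$

**Theorem 5.** *Let $X$ be a bounded random element of $\mathcal K$, let $Y\sim\Pi_X$ given $X$, and put $s=\int\operatorname{Var}\sqrt{X(t)}\,\mu(dt)$. Then*

$$
I(X;Y)\le\frac d2\log\Big(1+\frac{4s}{d}\Big)+\frac d2\log(64e).
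$$

*Proof.* See Sections IV-E and IV-F. ∎

The last term is less than $2.58\,d$. For small fluctuations around a large intensity, $4s/d$ is the signal-to-noise ratio per dimension, so the first term is the Gaussian formula.

## IV. Proof of the Main Results

### A. Preliminaries

Put $\ell(u,v)=u\log(u/v)-u+v$. We use the standard facts

$$
D(\Pi_u\|\Pi_v)=\int\ell(u,v),\qquad \max\big\{\ell(u,v),\ (\sqrt u-\sqrt v)^2\big\}\le\frac{(u-v)^2}{v}, \tag{7}
$$

and $I(X;Y)\le\mathbb E\,D(P_{Y|X}\|Q)$ for every law $Q$. Poisson processes of intensities $u$ and $v$ can be coupled to agree except with probability at most $\int|u-v|$.

Let $V_{L,m}$ be the space of real trigonometric polynomials of period $L$ and degree at most $m$. It has dimension $d=2m+1$, and its orthonormal bases in $L^2[0,L]$ satisfy $\sum_ie_i^2=d/L$.

Suppose $Y$ has intensity $\alpha X+\lambda$ on $[0,L]$. Then $\alpha^{-1}\big(\sum_{t\in Y}e(t)-\lambda\int e\big)$ is an unbiased estimate of $\int eX$, with variance

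$$
\alpha^{-2}\int e^2(\alpha X+\lambda). \tag{8}
$$

The next two lemmas reduce the problem to periodic waveforms. In both, $Y$ and $Z$ denote the outputs over one period.

**Lemma 1.** *Let $R$ be achievable and $0<\epsilon<1$. For each blocklength $T$ of the codes, put $L=(1+2\epsilon)T$ and $m=\lfloor(1+\epsilon)WL\rfloor$. There is a random $X\in V_{L,m}$, depending on the message, with $0\le X\le\mathcal A$ and $\int_0^LX\le PL$, such that*

$$
RT\le I(M;Y)-I(M;Z)+o(T).
$$

**Lemma 2.** *Let $W'<W$. For a sequence $L\to\infty$, let $X$ be a random trigonometric polynomial of period $L$, with frequencies at most $W'$ and values in $[0,P]$. Then*

$$
C_S\ge\liminf_{L\to\infty}\frac{I(X;Y)-I(X;Z)}{L}.
$$

The proofs are in Appendices A and B. In Lemma 1, $d\ge2WL$ for large $T$, and $d/T\to2W(1+\epsilon)(1+2\epsilon)$. In each converse we let $T\to\infty$ and then $\epsilon\to0$, so that $d/T$ becomes $2W$. The received intensities lie in the cone of nonnegative elements of $V_{L,m}$, to which Theorems 4 and 5 apply.

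### B. Proof of Theorem 1

#### 1) Upper Bound

Take $X$ from Lemma 1. Let $t_k=kL/d$ and $G_k=\lfloor X(t_k)/P\rfloor$ for $k=1,\dots,d$, and write $G=(G_1,\dots,G_d)$. The average of the samples $X(t_k)$ equals the mean value of $X$, which is at most $P$. A nonnegative integer variable of mean at most one has entropy at most $2\log2$. By concavity, $H(G)\le2d\log2$. Hence

$$
I(M;Y)-I(M;Z)\le I(X;Y|Z)\le2d\log2+I(X;Y|Z,G). \tag{9}
$$

We need three bounds on the uncertainty that remains given $(Z,G)$. Theorem 4 and (7) give

$$
\mathbb E\int\operatorname{Var}\big(\sqrt{\alpha_EX+\lambda_E}\,\big|\,Z,G\big)\le d. \tag{10}
$$

Summing (8) over an orthonormal basis gives

$$
J_E(P)\,\mathbb E\int\operatorname{Var}(X|Z,G)\le d. \tag{11}
$$

Let $X_G\in V_{L,m}$ interpolate the values $P(G_k+\frac12)$. Every $f\in V_{L,m}$ satisfies $\int f^2=(L/d)\sum_kf(t_k)^2$. Taking $f=X-X_G$ gives

$$
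\mathbb E\int\operatorname{Var}(X|Z,G)\le LP^2/4. \tag{12}
$$

We now transfer these bounds to the legitimate receiver. For $x>x'\ge0$, put $v=x-x'$ and $h_i=(\sqrt{\alpha_ix+\lambda_i}-\sqrt{\alpha_ix'+\lambda_i})^2$. Then $h_i\le v^2J_i(x)\le4h_i$. By (3),

$$
J_B(p)\le\Lambda\big(2W/p^2+J_E(p)\big),\qquad 0<p\le P.
$$

If $x\le P$, take $p=x$ and use $v\le x$ to get $h_B\le\Lambda(2W+4h_E)$. If $x>P$, use $J_B(x)\le J_B(P)$ and take $p=P$. In both cases,

$$
h_B\le\Lambda\Big[2W+4h_E+\Big(\frac{2W}{P^2}+J_E(P)\Big)v^2\Big]. \tag{13}
$$

Apply (13) at each time to two conditionally independent copies of $X$ given $(Z,G)$. Halve, integrate, and use (10)–(12). The result is

$$
\mathbb E\int\operatorname{Var}\big(\sqrt{\alpha_BX+\lambda_B}\,\big|\,Z,G\big)\le\Lambda\Big[WL+4d+\frac{WL}2+d\Big]\le\frac{23}{4}\Lambda d .
$$

Given $(X,Z,G)$, the process $Y$ is still Poisson with intensity $\alpha_BX+\lambda_B$. Theorem 5, applied conditionally, and Jensen's inequality therefore bound (9) by

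$$
2d\log2+\frac d2\log\big(64e(1+23\Lambda)\big)\le\frac d2\big(\log\Lambda+\log(24576\,e)\big),
$$

where we used $\Lambda\ge1$. Since $\log(24576\,e)<11.2$, the upper bound follows.

#### 2) Lower Bound

We may assume $\Lambda>e^5$. Let $p$ attain the maximum in (3), and put $\rho=p/\sqrt{1+\mathsf{SNR}_E(p)}$. We use triangular-spectrum pulses, as Shannon [12] did for the peak-limited Gaussian channel.

Fix $W'<W$, and let $n=2m+1$ and $L=n/(2W')$. Put $c_j=1-|j|/(m+1)$, and let $\Phi(\theta)=\sum_{|j|\le m}c_je^{ij\theta}\ge0$ be the Fejér kernel. With $S_k$ independent and uniform on $[0,\rho]$, set

$$
X(t)=p-\rho+\frac1n\sum_{k=1}^nS_k\,\Phi\Big(\frac{2\pi t}{L}-\frac{2\pi k}{n}\Big).
$$

The $n$ translates of $\Phi/n$ sum to one. Hence $p-\rho\le X\le p$ and $\mathbb EX(t)\ge p/2$.

The linear part of the map from $S$ to $X\in V_{L,m}$ has singular values $c_j/\sqrt{2W'}$, and

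$$
\prod_jc_j=\Big(\frac{(m+1)!}{(m+1)^{m+1}}\Big)^2\ge e^{-n-1}.
$$

In orthonormal coordinates, therefore, $h(X)\ge\frac n2\log\frac{\rho^2}{2W'e^2}-1$. By (8), $h(X|Y)\le\frac n2\log(2\pi e/J_B(p))$. Also

$$
\frac{\rho^2J_B(p)}{2W}=\frac{\mathsf{SNR}_B(p)}{1+\mathsf{SNR}_E(p)}\ge\Lambda-1.
$$

It follows that

$$
\frac{I(X;Y)}{L}\ge W'\log\frac{\Lambda-1}{2\pi e^3}-o(1).
$$

For the eavesdropper, apply (7) with the mean intensity as reference. Using $J_E(p/2)\le2J_E(p)$ and $\frac1n\sum_jc_j^2\to\frac13$,

$$
\frac{I(X;Z)}{L}\le\frac{2J_E(p)}{L}\int\operatorname{Var}X=\frac{\rho^2J_E(p)}{18}+o(1)\le\frac W9+o(1).
$$

Apply Lemma 2 and let $W'\uparrow W$. We have $\log(2\pi e^3)+\frac19<4.95$ and $\log(\Lambda-1)>\log\Lambda-0.01$, so $C_S\ge\Gamma-5W$. ∎

*Remark.* Theorem 1 also holds for the DT-PWC with $2W=1/\Delta$, degraded or not. In the converse, replace $V_{L,m}$ by the step functions on $d$ slots. In the direct part, use rectangular pulses. Then all $c_j$ equal one, and the loss is $\log(2\pi e)+\frac13<4.95$.

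### C. Proof of Theorem 2

#### 1) Upper Bound

Assume $\kappa<\infty$ and take $X$ from Lemma 1. Put $u=\alpha_EX+\lambda_E$, and let $Z_r$ have intensity $ru$.

We use the following criterion [4, Thm. 3]. Consider two Poisson receivers whose common input is bounded and lies in an interval $[0,a]$. If

$$
(\alpha_1x+\lambda_1)\log(\alpha_1x+\lambda_1)-(\alpha_2x+\lambda_2)\log(\alpha_2x+\lambda_2)
$$

is convex on $[0,a]$, then $I(M;Y_1)\ge I(M;Y_2)$ whenever $M\to X\to(Y_1,Y_2)$ is a Markov chain.

For the receivers $Z_\kappa$ and $Y$, the second derivative of this function is $\kappa J_E-J_B\ge0$. Thus $I(M;Y)\le I(M;Z_\kappa)$. If $\kappa\le1$, thinning gives $I(M;Z_\kappa)\le I(M;Z_1)$, and so $C_S=0$. Now let $\kappa>1$.

**Lemma 3.** *Suppose that for each $r\in[1,\kappa]$ some estimator $\hat u_r$ based on $Z_r$ satisfies $\mathbb E\int\ell(ru,\hat u_r)\le D_0$. Then $I(M;Z_\kappa)-I(M;Z_1)\le D_0\log\kappa$.*

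*Proof.* This is an integrated form of the relation between information and estimation in [13]. For $r'>r$, write $Z_{r'}=Z_r+N$, where $N$ is conditionally independent of $Z_r$ and has intensity $(r'-r)u$. By (7) and the homogeneity of $\ell$,

$$
I(M;Z_{r'})-I(M;Z_r)\le I(X;N|Z_r)\le\frac{r'-r}{r}\,\mathbb E\int\ell(ru,\hat u_r)\le\frac{r'-r}{r}D_0 .
$$

Sum over a partition of $[1,\kappa]$ and refine it. ∎

Theorem 4 and (7) allow $D_0=d$, which gives $C_S\le2W\log\kappa$.

Alternatively, take a single step from $r=1$ to $r'=\kappa$. By Theorem 4, the intensity of $N$ satisfies $\mathbb E\int\operatorname{Var}(\sqrt{(\kappa-1)u}\,|\,Z_1)\le(\kappa-1)d$. Theorem 5 then gives $I(X;N|Z_1)\le\frac d2\log(256e\,\kappa)$. Since $\log(256e)<6.6$, this proves (5).

#### 2) Lower Bound

**Lemma 4.** *For each $\eta\in(0,1)$ there is a constant $c_\eta$, depending only on $\eta$, such that for all $0<\rho<p\le P$,*

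$$
C_S\ge(1-\eta)W\log\frac{J_B(p)}{J_E(p-\rho)+c_\eta W/\rho^2}.
$$

*Proof.* Let $\tau=1/(2(1-\eta)W)$. Choose a real Schwartz function $\varphi$, with spectrum in $|f|\le(1-\eta/2)W$, whose translates by multiples of $\tau$ are orthonormal. By scaling, we can arrange that $\sum_k|\varphi(t-k\tau)|\le b\sqrt W$ with $b$ depending only on $\eta$. Periodizing these translates with period $L=n\tau$ gives orthonormal trigonometric polynomials $\varphi_1,\dots,\varphi_n$.

Put $a=\rho/(2b\sqrt W)$. Let the $S_k$ be independent with density $a^{-1}\cos^2(\pi s/2a)$ on $[-a,a]$, whose Fisher information is $\pi^2/a^2$. The waveform $X=p-\rho/2+\sum_kS_k\varphi_k$ takes values in $[p-\rho,p]$. By (8),

$$
h(S|Y)\le\frac n2\log\frac{2\pi e}{J_B(p)}.
$$

Stam's inequality [14] says that a density on $\mathbb R^n$ whose Fisher information matrix has trace $\mathcal I$ has entropy at least $\frac n2\log(2\pi en/\mathcal I)$. Apply it to the posterior of $S$ given $Z$, as in [15]. The mean posterior Fisher information is the sum of those of the prior and of the observation. The latter is at most $J_E(p-\rho)$ per coordinate. By Jensen's inequality,

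$$
h(S|Z)\ge\frac n2\log\frac{2\pi e}{J_E(p-\rho)+\pi^2/a^2}.
$$

Since $I(X;Y)-I(X;Z)=h(S|Z)-h(S|Y)$, Lemma 2 gives the claim with $c_\eta=4\pi^2b^2$. ∎

Take $p=P$ and $\rho=P^{3/4}$. Letting $P\to\infty$ and then $\eta\to0$ proves (6). ∎

### D. Proof of Theorem 3

In Lemma 4, let $W\to0$, then $\rho\to0$, then $\eta\to0$. This gives $\liminf C_S/W\ge\log(J_B(p)/J_E(p))$ for every $p\in(0,P]$. Under either hypothesis of the theorem, the supremum of this ratio is $\kappa$.

For the converse we may assume $\kappa>1$, by Theorem 2. We halve the constant $D_0$ in Lemma 3. Fix $r\in[1,\kappa]$ and write $g=ru$. Its values lie in $[g_-,g_+]$, where $g_-=\lambda_E$ and $g_+=\kappa(\alpha_E\mathcal A+\lambda_E)$. Its frequencies are at most $2W$, so Bernstein's inequality gives $|g'|\le4\pi Wg_+$.

Let $\tilde g(t)$ be $\sqrt W$ times the number of points of $Z_r$ in $[t,t+W^{-1/2}]$, taken modulo $L$. Its bias is at most $4\pi g_+\sqrt W$. Fix $\eta>0$. For all small $W$, the Chernoff bound gives

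$$
\Pr\big[|\tilde g(t)-g(t)|>\eta\big]\le2e^{-c/\sqrt W},
$$

where $c>0$ depends only on $\eta$ and $g_+$.

Let $\delta$ be the estimator of Theorem 4. Define $\hat g(t)$ by projecting $\delta(t)$ first onto $[\tilde g(t)-\eta,\tilde g(t)+\eta]$ and then onto $[g_-,g_+]$.

If $|\tilde g(t)-g(t)|\le\eta$, both intervals contain $g(t)$. Then $\hat g(t)$ lies between $g(t)$ and $\delta(t)$, and within $2\eta$ of $g(t)$. The function $z\mapsto(g-z)^2/z$ increases as $z$ moves away from $g$. Hence

$$
\ell(g,\hat g)\le\frac{(g-\hat g)^2}{2\min\{g,\hat g\}}\le\Big(\frac12+\frac\eta{g_-}\Big)\frac{(g-\delta)^2}{\delta}.
$$

In all other cases $\ell(g,\hat g)\le g_+^2/g_-$. Lemma 3 therefore applies with

$$
D_0=\Big(\frac12+\frac{\eta}{g_-}\Big)d+\frac{2g_+^2}{g_-}\,L\,e^{-c/\sqrt W}.
$$

Arguing as in Section IV-C,

$$
\frac{C_S}{W}\le\Big(1+\frac{2\eta}{g_-}+\frac{2g_+^2}{g_-W}e^{-c/\sqrt W}\Big)\log\kappa .
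$$

Let $W\to0$ and then $\eta\to0$. ∎

### E. Proof of Theorem 4

Fix a basis of $V$, so that $x(t)$ is linear in $x\in V\cong\mathbb R^d$. The cone $\mathcal K$ is separable. After deleting a null set, we may therefore assume that $x(t)\ge0$ for all $x\in\mathcal K$ and all $t$. We also delete the points at which every element of $V$ vanishes. Then $x(t)>0$ for $x$ in the interior of $\mathcal K$.

Write $|x|=\int x\,d\mu$, which is the $L^1$ norm on $\mathcal K$. For a finite configuration $y=\{t_1,\dots,t_n\}$, with repetitions allowed, define

$$
q(y)=\int_{\mathcal K}\prod_{i=1}^nx(t_i)\,e^{-|x|}\,dx\in(0,\infty),\qquad \delta_y(t)=\frac{q(y+t)}{q(y)}.
$$

Here $y+t$ is $y$ with the point $t$ added. The function $\delta_y$ is the posterior mean under Lebesgue measure on $\mathcal K$, so it belongs to $\mathcal K$. The product in the integrand is homogeneous of degree $n$, so radial integration gives

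$$
|\delta_y|=n+d. \tag{14}
$$

Let $v\in\mathcal K$ and $\epsilon>0$. Since $\mathcal K+\epsilon v\subset\mathcal K$, restricting the integral to this translate gives

$$
q(y)\ge e^{-\epsilon|v|}\int_{\mathcal K}\prod_i\big(x(t_i)+\epsilon v(t_i)\big)e^{-|x|}dx\ge e^{-\epsilon|v|}\Big[q(y)+\epsilon\sum_iv(t_i)\,q(y-t_i)\Big].
$$

Letting $\epsilon\to0$, we obtain

$$
\sum_{i=1}^n\frac{v(t_i)}{\delta_{y-t_i}(t_i)}\le|v|\qquad\text{for all }y\text{ and all }v\in\mathcal K. \tag{15}
$$

The Mecke formula [16, Thm. 4.1] states that, for $Y\sim\Pi_x$ and $f\ge0$,

$$
\mathbb E\int x(t)f(t,Y)\,\mu(dt)=\mathbb E\sum_{t\in Y}f(t,Y-t).
$$

Take $f(t,y)=x(t)/\delta_y(t)$ and use (15) with $v=x$. This gives $\mathbb E\int x^2/\delta_Y\le|x|$. By (14), $\mathbb E|\delta_Y|=|x|+d$. Therefore

$$
\mathbb E\int\frac{(x-\delta_Y)^2}{\delta_Y}\le|x|-2|x|+|x|+d=d. \qquad ∎
$$

*Remark.* Suppose that $n$ independent samples are drawn from a mixture $p$ of $d$ arbitrary known densities. Let $\mathcal K$ be the cone they generate, and put $\hat p=\delta_y/|\delta_y|$. Apply (15) to $n+1$ exchangeable samples and use (14). This gives $\mathbb E\int p^2/\hat p\le(n+d)/(n+1)$, that is,

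$$
\mathbb E\,\chi^2(p\|\hat p)\le\frac{d-1}{n+1}.
$$

This is the classical bound for Laplace's rule in the multinomial model [10]. For general mixtures it strengthens the in-expectation Kullback–Leibler rate of [8].

### F. Proof of Theorem 5

We keep the conventions of Section IV-E. Let $B\subset\mathbb R^d$ be an origin-symmetric convex body with polar $B^\circ$. For $x$ in the interior of $B$, put

$$
F_x=\{y:\ \xi(x)^2+\xi(y)^2\le1\ \text{ for all }\xi\in B^\circ\}.
$$

This is a symmetric convex body contained in $B$.

**Lemma 5.** *The function $\log\operatorname{vol}F_x$ is concave in $x$, and $\int_Bdx/\operatorname{vol}F_x\le2^d$.*

*Proof.* The set $\{(x,y):y\in F_x\}$ is convex, so concavity follows from the Brunn–Minkowski inequality.

Bedford and Taylor [17] computed the complex equilibrium measure of $B$; see also [18, Thm. 1.1 and eq. (3.7)]. It has total mass $(2\pi)^d$, and its density in the interior of $B$ is $d!\operatorname{vol}(F_x^\circ)$. Kuperberg [19] proved that $\operatorname{vol}(F)\operatorname{vol}(F^\circ)\ge\pi^d/d!$ for every symmetric convex body $F$. Hence

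$$
\int_B\frac{dx}{\operatorname{vol}F_x}\le\pi^{-d}\int_Bd!\operatorname{vol}(F_x^\circ)\,dx\le2^d. \qquad ∎
$$

**Lemma 6.** *Let $u_0$ lie in the interior of $\mathcal K$, let $r>0$, and put*

$$
B=\Big\{v\in V:\ u_0\pm v\in\mathcal K,\ \int v^2/u_0\le r\Big\}.
$$

*There is a law $Q$ such that, for all $v\in B$,*

$$
D(\Pi_{u_0+v}\|Q)\le\frac d2\log\Big(16e\Big(1+\frac{2r}{d}\Big)\Big).
$$

*Proof.* The set $B$ is a symmetric convex body. Let $\nu$ be the probability measure on $B$ with density proportional to $1/\operatorname{vol}F_x$, and put $Q=\int\Pi_{u_0+x}\,\nu(dx)$. For every probability measure $\sigma$ on $B$, data processing gives the usual bound for Bayes mixtures (see, e.g., [20]):

$$
D(\Pi_{u_0+v}\|Q)\le D(\sigma\|\nu)+\int D(\Pi_{u_0+v}\|\Pi_{u_0+x})\,\sigma(dx). \tag{16}
$$

Fix $\tau\in(0,\frac12]$, and put $\epsilon=\sqrt{\tau/2}$ and $x_0=(1-\tau)v$. Let $y$ be uniform on $F_{x_0}$, and let $\sigma$ be the law of $x_0+\epsilon y$. For $\xi\in B^\circ$ we have $l:=|\xi(x_0)|\le1-\tau$, and so

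$$
\epsilon|\xi(y)|\le\epsilon\sqrt{1-l^2}<\sqrt{\tau(1-l)}\le1-l. \tag{17}
$$

Thus $\sigma$ is supported in the interior of $B$. Its mean is $x_0$, so Lemma 5 and Jensen's inequality give

$$
D(\sigma\|\nu)\le d\log2-\log(\epsilon^d\operatorname{vol}F_{x_0})+\int\log\operatorname{vol}F_x\,\sigma(dx)\le\frac d2\log\frac8\tau. \tag{18}
$$

To bound the last term of (16), fix $t$. The functional $x\mapsto x(t)/u_0(t)$ belongs to $B^\circ$. Put

$$
a=\frac{v(t)}{u_0(t)},\qquad b=\frac{y(t)}{u_0(t)},\qquad u=1+a,\qquad w=1+(1-\tau)a .
$$

Then $|a|\le1$ and $b^2\le1-(1-\tau)^2a^2=w(2-w)$. By (17), the variable $z=\epsilon b/w$ lies in $(-1,1)$.

The density of $z$ is symmetric and log-concave, hence a mixture of uniform densities on intervals $[-c,c]$ with $c\le1$. For each such uniform law,

$$
-\mathbb E\log(1+z)=\sum_{k\ge1}\frac{c^{2k}}{2k(2k+1)}\le(1-\log2)c^2\le\frac{c^2}3=\mathbb Ez^2 .
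$$

The inequality $-\mathbb E\log(1+z)\le\mathbb Ez^2$ passes to mixtures. Using it with (7),

$$
\mathbb E\,\ell(u,w+\epsilon b)=\ell(u,w)-u\,\mathbb E\log(1+z)\le\tau\,\mathbb E\Big[\frac{\tau a^2}{w}+\frac{ub^2}{2w^2}\Big].
$$

We claim that the bracket is at most $a^2+b^2$. Both expressions are affine in $b^2$, so it suffices to check the two endpoints.

- At $b=0$, the claim holds because $w\ge\tau$.
- At $b^2=w(2-w)$, the identity $\tau a^2+u=w+\tau au$ shows that the bracket equals $1+u(\tau a/w-\frac12)$. This is at most $1$, whereas $a^2+b^2\ge1$.

Multiply by $u_0(t)$ and integrate. Since $v$ and $y$ both belong to $B$, the last term of (16) is at most

$$
\tau\,\mathbb E\int\frac{v^2+y^2}{u_0}\le2\tau r .
$$

Combine this with (18) and choose $\tau=d/(2d+4r)$. ∎

It remains to place $X$ in such a symmetric body at small cost in information. We do this with a random midpoint, which plays a role similar to the ratio covers of [8].

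Put $\psi(x)=\int(\sqrt x-\mathbb E\sqrt X)^2\,d\mu$. This function is convex and continuous on $\mathcal K$, grows linearly in $|x|$, and satisfies $\mathbb E\psi(X)=s$. Consider the density $e^{-\beta\psi}/\zeta$ on $\mathcal K$, where $\zeta$ is the normalizing constant. As $\beta$ runs from $0$ to $\infty$, the mean of $\psi$ passes continuously from $\infty$ to $\min\psi\le s$. Choose $\beta$ so that this mean is $s+1$. Let $X'$ have this density, independently of $(X,Y)$, and put

$$
U=\frac{X+X'}2,\qquad v=\frac{X-X'}2,\qquad N=\Big\lfloor\int\frac{v^2}{U}\Big\rfloor+1 .
$$

By convexity, $\mathbb E\psi(U)\le s+1$. Hence $h(U)\le\log\zeta+\beta(s+1)=h(X')$. Since $h(U|X)=h(X')-d\log2$, we get

$$
I(X;U)\le d\log2 .
$$

Pointwise, $v^2/U\le(\sqrt X-\sqrt{X'})^2$. By independence, the integral of the right side has mean $\mathbb E\psi(X)+\mathbb E\psi(X')=2s+1$. Thus $\mathbb EN\le2s+2$ and $H(N)\le1+\log(2s+2)$.

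Almost surely $U$ lies in the interior of $\mathcal K$. Given $(U,N)$, we have $X=U+v$ with $v$ in the body of Lemma 6 for $u_0=U$ and $r=N$. That lemma and Jensen's inequality give

$$
\begin{aligned}
I(X;Y)&\le I(X;U)+H(N)+I(X;Y|U,N)\\
&\le\frac d2\log\Big(64e\Big(1+\frac{4s+4}{d}\Big)\Big)+1+\log(2s+2).
\end{aligned}
$$

Finally, apply this bound to $k$ independent copies of $(X,Y)$, placed on $k$ disjoint copies of the measure space. The quantities $d$, $s$ and $I(X;Y)$ are each multiplied by $k$. Divide by $k$ and let $k\to\infty$. ∎

## V. Numerical Results

We evaluate the closed-form bounds in three cases.

First, take the parameters used in [1]: $\alpha_B=2$, $\alpha_E=1$, $\lambda_B=1$, $\lambda_E=2$ and $\Delta=0.5$, which corresponds to $W=1$. Then $\kappa=8$. Theorem 2 gives $C_S\le4.16$ nats per second for all band-limited inputs. The bound of [1, Thm. 10] for rectangular pulses evaluates to $11.89$. For a finite peak, Theorem 3 gives $C_S/W\to\log8\approx2.08$ as $W\to0$.

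Second, take no dark current and $\alpha_B/\alpha_E=10^6$. At high intensity, Theorem 2 places $C_S$ between $13.8\,W$ and $20.5\,W$.

Third, take $\alpha_B=\alpha_E=1$, $\lambda_B=0$, $\lambda_E\ge W$ and $P\ge\sqrt{2W\lambda_E}$. Here $\kappa=\infty$, so (5) is vacuous. The ratio in (3) is always at most $2+\sqrt{\lambda_E/W}$. At $p=\sqrt{2W\lambda_E}$ it is at least $\frac12\sqrt{\lambda_E/2W}$. Theorem 1 therefore gives

$$
C_S=\frac W2\log\frac{\lambda_E}{W}+O(W),
$$

with an absolute implied constant.

## VI. Conclusions

We determined the secrecy capacity and the capacity of the strictly band-limited Poisson channel to within an absolute number of nats per hertz, uniformly in all channel parameters. Under the hypotheses of Theorem 3, we also found the exact narrowband limit of the secrecy capacity.

Two limitations remain. The constants in Theorem 1 are large, so it is informative only when $\Gamma$ is large compared with $W$. We also have not determined the exact high-intensity limit with fixed dark currents. Without dark current, we conjecture that the lower bound (6) is the limit. By Lemma 3, this would follow if every cone in Theorem 4 admitted an estimator with Kullback–Leibler risk at most $d/2$.

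## Appendix A: Proof of Lemma 1

We first record a continuity bound. If two observations $U$ and $U'$ satisfy $\Pr[U\ne U']\le\theta$, then revealing whether they differ shows that

$$
|I(M;U)-I(M;U')|\le\theta\log\lceil e^{RT}\rceil+\log2. \tag{19}
$$

Let $k\ge0$ be a Schwartz function of integral one with spectrum in $[-\epsilon W,\epsilon W]$. Put $w=\mathbf 1_{[-\epsilon T,(1+\epsilon)T]}*k$. Then $w\ge0$ and $\sum_{j\in\mathbb Z}w(t+jL)=1$. Also $1-w=O(T^{-10})$ uniformly on $[0,T]$.

For a transmitted waveform $x$, define

$$
X(t)=\sum_{j\in\mathbb Z}w(t+jL)\,x(t+jL).
$$

This is the periodization of an integrable function of bandwidth $(1+\epsilon)W$, so $X\in V_{L,m}$. It is a convex combination of values of $x$, so $0\le X\le\mathcal A$. Moreover,

$$
\int_0^LX=\int_{\mathbb R}wx\le\min\{\mathcal AL,\mathcal ET\}\le PL.
$$

The eavesdropper can keep each arrival $t$ with probability $w(t)$ and reduce it modulo $L$. The result is a Poisson process of intensity exactly $\alpha_EX+\lambda_E$ on $[0,L]$. Hence the periodic input leaks no more than the original one.

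By (1), $\sup x\le\min\{\mathcal A,2W\mathcal ET\}=O(T)$. Therefore

$$
\int_0^T|X-x|\le\sup x\int_0^T(1-w)\to0 .
$$

The legitimate receiver's original output can thus be coupled with the restriction to $[0,T]$ of the periodic output, with vanishing probability of disagreement. Fano's inequality, the secrecy condition and (19) complete the proof. ∎

## Appendix B: Proof of Lemma 2

Fix $\epsilon\in(0,\frac14)$. Let $k\ge0$ be a Schwartz function of integral one and bandwidth $W-W'$. Put $w=\mathbf 1_{[\epsilon L,(1-\epsilon)L]}*k$, $N=\lceil L\rceil$ and $T=NL$. Given periodic inputs $X_0,\dots,X_{N-1}$ as in the lemma, transmit

$$
x(t)=\sum_{j=0}^{N-1}X_j(t)\,w(t-jL).
$$

This waveform has bandwidth $W$, takes values in $[0,P]$, and has integral at most $PT$. It therefore satisfies (1).

Let $Y'$ be the restriction of the periodic output $Y$ to $[2\epsilon L,(1-2\epsilon)L]$. On that interval $1-w=O(L^{-10})$, and the integral of $w$ outside $[0,L]$ is $O(L^{-10})$. Hence, up to total variation $o(1)$ uniformly in the inputs:

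- the legitimate receiver can extract $N$ independent uses of the channel $X\to Y'$;
- the eavesdropper's entire observation can be simulated from $N$ independent uses of $X\to Z$, by thinning with $w$ and adding dark counts.

Let $Q$ be the Poisson law of constant intensity $\alpha_BP+\lambda_B$. With $Q$ as reference, (7) shows that the discarded part of $Y$ carries at most $4\epsilon L\alpha_BP$ nats. Thus

$$
I(X;Y')\ge I(X;Y)-4\epsilon L\alpha_BP.
$$

Next we check that the information densities concentrate. Let $\imath$ be the information density of one use of $X\to Y'$. The likelihood ratio of $P_{Y'|X}$ with respect to $Q$ is at most $e^{\alpha_BPL}$. For $\gamma>0$, it follows that

$$
\Pr[\imath>\alpha_BPL+\gamma]\le e^{-\gamma},\qquad\Pr[\imath<-\gamma]\le e^{-\gamma}.
$$

So $\operatorname{Var}\imath=O(L^2)$, and the same holds for $X\to Z$. With independent inputs, the sums over $N$ uses have standard deviation $O(L\sqrt N)=o(T)$.

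Pass to a subsequence along which $I(X;Y')/L\to a$ and $I(X;Z)/L\to b$. The normalized information densities then converge in probability to $a$ and $b$. Under this condition, the direct wiretap theorem for general channels [21], [22] states that every rate below $a-b$ is achievable with codewords drawn from the input law. The error probability vanishes, and so does the total variation distance between the law of the message and the eavesdropper's output and the product of its marginals.

Both properties survive the $o(1)$ approximations above. By (19), the leakage is $o(T)$. Letting $\epsilon\to0$ completes the proof. ∎
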